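# Matching pursuit with small steps: exact convergence curves and the transition phase on linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching pursuit, also known as Gauss-Southwell coordinate descent or least-squares boosting, is usually analyzed through its progress in the worst direction. We determine its actual trajectory on least-squares problems with an i.i.d. Gaussian $n\times d$ design, when $d/n\to\delta\in(0,\infty)$ and the step size $\nu$ tends to zero, arbitrarily slowly. After $td/\nu$ iterations, the training error, the test error and the empirical law of the coefficients have deterministic limits. These are given by the unique solution of a scalar equation with memory and a moving threshold. For $\delta\ne1$, the result extends to the limit point of the algorithm. With noise variance $\sigma^2>0$, we then compute the two error curves to leading order near the interpolation threshold: they are those of gradient flow, accelerated by exactly $\pi/2$. In particular, the linear rate $\Lambda$ and the final test error $\mathcal R(\infty)$ satisfy $\Lambda\,\mathcal R(\infty)^2\to\pi\sigma^4/4$ as $\delta\to1$. This is an exact relation between the slowdown of the method and its double descent.

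## 1. Introduction

We consider the least-squares problem

$$\min_{\alpha\in\mathbb R^d}\Big\{F(\alpha)=\frac1{2n}|y-P\alpha|^2\Big\},\tag{1}$$

where the columns $P_1,\dots,P_d\in\mathbb R^n$ of $P$ are the atoms, or features. Starting from $\alpha_0=0$, matching pursuit with step size $\nu$ moves along the atom most correlated with the residual:

$$r_k=y-P\alpha_k,\qquad i_k\in\arg\max_i|P_i^\top r_k|,\qquad\alpha_{k+1}=\alpha_k+\nu\,(P_{i_k}^\top r_k)\,e_{i_k}.\tag{2}$$

In boosting, $\nu$ is the shrinkage parameter, and small values are the standard choice (Friedman, 2001).

Moucer, Taylor and Bach (2024) studied this method on random data, through its condition number in the $\ell_1$-geometry. They estimated that number by semidefinite relaxations and concentration inequalities. They also plotted the number of iterations needed for a given accuracy, and observed a *transition phase*: convergence slows down sharply around $d=n$. They asked how this transition is connected to the double descent of the test error.

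A condition number describes the worst residual, which the algorithm need not meet, and it carries no information on the test error. We therefore look for the trajectory itself. Exact limits are known for gradient methods on Gaussian data, but three features of (2) put it outside that theory:

- The selection rule is discontinuous.
- The number of iterations is much larger than the dimension.
- When $d>n$, the residual does not determine the coefficients, so the test error depends on which atoms were selected.

Our approach is to replace the matrix $P$ by one explicit operator on a space of random variables, and to run the $\ell_1$ steepest descent flow of this operator. We obtain two results, both for Gaussian designs and vanishing step sizes.

- **Exact curves (Theorem 2).** For every aspect ratio, matching pursuit follows this flow, which is characterized by scalar mean-field equations. The main difficulty is the overparametrized regime. We resolve it by showing that the atoms in motion never saturate the $n$ samples.
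- **The transition (Theorem 13 and Corollary 15).** Near $d=n$, with noisy labels, the limit curves are explicit to leading order. Dividing the excess training error by $e$ eventually takes
$$\big(1+o(1)\big)\,\frac4\pi\,\frac d\nu\,\Big(\frac{\text{final test error}}{\text{noise variance}}\Big)^2\quad\text{iterations},$$
where the limits are taken in the order $n\to\infty$, $t\to\infty$, $\delta\to1$.

We do not identify the limit for a fixed step size. This excludes the step $1/L_1^F$ of Moucer, Taylor and Bach, which corresponds to $\nu\to1$. We do not treat their regularized method either.

### 1.1 Prior works

**Matching pursuit and boosting.** Worst-case rates are given by Nutini et al. (2015), Locatello et al. (2018) and Klusowski and Siegel (2023), and statistical consistency by Bühlmann (2006). In fixed dimension, the small-step limit is forward stagewise regression, whose path differs in general from that of the LASSO (Efron et al., 2004; Hastie et al., 2007). Freund, Grigas and Mazumder (2017) observed that boosting is subgradient descent on $r\mapsto\|P^\top r\|_\infty$. We rely on this convex structure.

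**Exact asymptotics.** When $d/n$ converges, the risk is known for the LASSO (Bayati and Montanari, 2012; Miolane and Montanari, 2021) and for the minimum $\ell_1$-norm interpolator (Li and Wei, 2021). Liang and Sur (2022) and Su, Li and Liu (2026) approach boosting through minimum $\ell_1$-norm solutions. These works describe minimizers of convex problems rather than a greedy trajectory. Trajectories are known for first-order methods with Lipschitz updates (Celentano, Montanari and Wu, 2020; Celentano, Cheng and Montanari, 2021; Gerbelot et al., 2024). The preprint arXiv:2612.10720 treats boosting variants that act as spectral filters. To our knowledge, no exact limit was available for (2) in this regime.

**Average-case analysis.** On least-squares, gradient methods are linear in the labels, and their errors are integrals against the Marchenko-Pastur law (Ali, Kolter and Tibshirani, 2019; Paquette et al., 2023). Poggio, Kur and Banburski (2019) related the peak of the condition number at $d=n$ to double descent (Belkin et al., 2019). Matching pursuit is nonlinear and has no spectral formula in general.

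**Tools.** We use the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011), with orthonormal iterates as in Montanari and Wu (2024). Describing a large Gaussian matrix by a Gaussian term plus a correction is central to Yang (2020). Our notions of weak and strong convergence are those of Kuwae and Shioya (2003). We pass to the limit through an energy inequality, in the manner of Sandier and Serfaty (2004).

### 1.2 Assumptions

**Random data.** The entries of $P$ are i.i.d. $\mathcal N(0,1/n)$, and $d/n\to\delta\in(0,\infty)$. The labels are $y=P\alpha_\star+\sigma\xi$, where $\sigma\ge0$ and $\xi\sim\mathcal N(0,I_n)$ is independent of $P$. The vector $\alpha_\star$ is deterministic. The empirical law of its entries converges, in the Wasserstein distance $W_2$, to the law of a variable $A$ with $\mathbb EA^4<\infty$. No sparsity is assumed.

We set $\gamma=|1-\sqrt\delta|$. The largest singular value of $P$ tends to $1+\sqrt\delta$, and the smallest nonzero one to $\gamma$ (Bai and Silverstein, 2010).

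**Step size.** We take any positive sequence $\nu=\nu_n\to0$, and write $k(t)=\lfloor td/\nu\rfloor$. Ties in (2) are broken arbitrarily. The training and test errors are

$$\mathcal E_n(t)=\frac1n|r_{k(t)}|^2,\qquad\mathcal R_n(t)=\sigma^2+\frac1n|\alpha_{k(t)}-\alpha_\star|^2.$$

**Notation.** The usual Euclidean norm is $|\cdot|$. We view vectors of $\mathbb R^d$ as random variables under the uniform law on the coordinates, with norms $\|v\|_p=(\frac1d\sum_j|v_j|^p)^{1/p}$. On both $\mathbb R^d$ and $\mathbb R^n$, the inner product is $\langle u,u'\rangle=\frac1du^\top u'$, and we write $\|u\|$ for the resulting norm on $\mathbb R^n$. The constant $C$ may change from line to line.

## 2. Exact convergence curves for linear regression

Let $(x_t)_{t\ge0}$ be a locally absolutely continuous curve in a Hilbert space. For a measurable function $\chi_t:[0,t]\to[-1,1]$, we write

$$\chi_t[x]=\chi_t(0)\,x_0+\int_0^t\chi_t(s)\,\dot x_s\,ds .$$

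**Definition 1 (mean-field equations).** A solution consists of real random processes $(a_t,w_t,g_t)_{t\ge0}$, defined on the same space as $A$, and of deterministic numbers $\theta_t$ and functions $\chi_t$ as above. The curve $a$ is locally absolutely continuous from $[0,\infty)$ to $L^2$, with $a_0=0$, and the following hold.

- **(M1)** The process $w$ is centered Gaussian and independent of $A$, with $\mathbb E[w_sw_t]=\sigma^2+\delta\,\mathbb E[(A-a_s)(A-a_t)]$.
- **(M2)** For all $s,t\ge0$, $\ \mathbb E\big[\chi_t[w]\,w_s\big]=\mathbb E[(w_t-\delta a_t)\,w_s]$.
- **(M3)** For all $t\ge0$, $\ g_t=\chi_t[A+w-a]$.
- **(M4)** For almost every $t$, $\ |g_t|\le\theta_t$ and $g_t\dot a_t=\theta_t|\dot a_t|$ almost surely, and $\mathbb E|\dot a_t|=\theta_t$.

These equations describe a typical atom. Its true coefficient is $A$, its fitted coefficient is $a_t$, and its correlation with the residual is $g_t$. By (M4), the coefficient moves only while the correlation sits at the common threshold $\pm\theta_t$. The process $w$ collects the label noise and the errors of the other atoms. When $\chi_t$ is constant, (M3) has the form of the debiasing identity of the LASSO.

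**Theorem 2.** *Under the assumptions of Section 1.2, the mean-field equations have a solution. The law of $(A,(a_t,w_t,g_t)_{t\ge0})$ is unique, and so are the functions*

$$\mathcal E(t)=\mathbb E\big[\chi_t[w]^2\big],\qquad\mathcal R(t)=\mathbb E[w_t^2].$$

*The following limits hold in probability.*

1. *For every $T<\infty$, $\ \sup_{t\le T}\big(|\mathcal E_n(t)-\mathcal E(t)|+|\mathcal R_n(t)-\mathcal R(t)|\big)\to0$.*
2. *For every $t$, the empirical law of the coordinates of $(\alpha_\star,\alpha_{k(t)},P^\top r_{k(t)})$ converges in $W_2$ to the law of $(A,a_t,g_t)$.*
3. *If $\delta\ne1$, the first limit also holds with $T=\infty$, and the test error of $\lim_k\alpha_k$ converges to $\mathcal R(\infty)=\lim_t\mathcal R(t)<\infty$.*

Since $\nu_n$ may decrease arbitrarily slowly, the theorem also describes every sufficiently small fixed step size, up to any prescribed tolerance. The rest of this section contains the proof.

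### 2.1 An operator that replaces the design

**Definition 3.** A *Gaussian model* consists of:

- a probability space carrying $A$, whose space $L^2$ is separable;
- a separable Hilbert space $\mathcal N$ with a unit vector $\varepsilon$;
- a linear isometry $G$ from $\mathcal H=\mathcal N\oplus L^2$ into $L^2$, whose range is a centered Gaussian family independent of $A$.

With $J:L^2\to\mathcal H$ the inclusion, its design and its labels are

$$\mathsf P=J+\sqrt\delta\,G^*:L^2\to\mathcal H,\qquad\mathsf y=\frac\sigma{\sqrt\delta}\,\varepsilon+JA .$$

We will often use the following rule. Let $V\subset\mathcal H$ be a closed subspace, and let $X$ be independent of the range of $G$. Then

$$v\in L^2\text{ is }\sigma(X,GV)\text{-measurable}\quad\Longrightarrow\quad G^*v\in V,\tag{3}$$

because $GV^\perp$ is centered and independent of $(X,GV)$. In particular $G^*A=0$, so that $\mathsf y=\mathsf PA+\sigma\varepsilon/\sqrt\delta$.

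**Lemma 4.** *Suppose that $G$ has the properties above but is defined only on a closed subspace $V$. After enlarging the probability space, $G$ extends to a Gaussian model in which $GV^\perp$ is independent of the original space.*

*Proof.* See Appendix A.1. ∎

The next inequality bounds the $L^2$ norm by quantities that matching pursuit controls.

**Lemma 5.** *In any Gaussian model, $\|v\|_2\le C_0(\|\mathsf Pv\|+\|v\|_1)$ for all $v\in L^2$, where $C_0$ depends only on an upper bound for $\delta$.*

*Proof.* We have $\|v\|_2\le\|\mathsf Pv\|+\sqrt\delta\|G^*v\|$. Moreover $\|G^*v\|=\mathbb E[vZ]$ for some standard Gaussian $Z$, and

$$\mathbb E[vZ]\le M\|v\|_1+\|Z1_{|Z|>M}\|_2\,\|v\|_2.$$

Choose $M$ such that $\sqrt\delta\|Z1_{|Z|>M}\|_2\le1/2$. ∎

**The canonical model.** Let $Z_0,Z_1,\dots$ be i.i.d. standard Gaussians independent of $A$, and let $\mathcal F_0=\sigma(A,Z_0,Z_1,\dots)$. Fix an orthonormal basis $(\phi_k)_{k\ge1}$ of $L^2(\mathcal F_0)$ such that $\phi_k$ is a bounded Lipschitz function of $(A,Z_0,\dots,Z_{k-1})$. Such a basis is obtained by applying Gram-Schmidt to a suitably ordered total family of bounded Lipschitz functions of finitely many variables. The canonical model is

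$$\mathcal H_0=\mathbb R\varepsilon\oplus L^2(\mathcal F_0),\qquad G\varepsilon=Z_0,\qquad GJ\phi_k=Z_k .$$

It is the limit of problem (1) in the following sense.

**Proposition 6.** *Every subsequence of the integers $n$ has a further subsequence along which the following holds almost surely. There are notions of strong convergence ($\to$) and weak convergence ($\rightharpoonup$), from $\mathbb R^d$ to $L^2(\mathcal F_0)$ and from $\mathbb R^n$ to $\mathcal H_0$, with these properties.*

1. *The usual Hilbert space rules hold. Limits are linear, every element is a strong limit, and bounded sequences have weakly convergent subsequences. Strong convergence is weak convergence together with convergence of the norms. The inner product of a weakly and a strongly convergent sequence converges.*
2. *We have $\alpha_\star\to A$ and $y\to\mathsf y$. The matrices $P$ and $P^\top$ are bounded and preserve both kinds of convergence. They act on limits as $\mathsf P$ and $\mathsf P^*$.*
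3. *A Lipschitz function, applied coordinatewise to finitely many sequences in $\mathbb R^d$, preserves strong convergence.*
4. *For every event $S\in\mathcal F_0$, there are index sets $S_n$ with $1_{S_n}\to1_S$.*
5. *For every $c\in(0,1)$ there is $C_c$ such that, for large $n$, all $v\in\mathbb R^d$ and all index sets $I$ with $|I|\le(1-c)n$,*
$$\|v\|_2\le C_c\big(\|Pv\|+\|v1_{I^c}\|_1\big).\tag{4}$$

*Proof.* See Appendix B. ∎

By items 1 and 3, the norm $\|\cdot\|_1$ is continuous for strong convergence. By clipping, a bounded variable is a strong limit of vectors with the same bound. Hence $\|\cdot\|_1$ is also lower semicontinuous for weak convergence.

To prove Theorem 2, it is enough to work along such a subsequence, on a fixed realization, and we may extract further subsequences. The remaining arguments about the algorithm are deterministic.

### 2.2 The matching pursuit flow in the $\ell_1$-geometry

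Let $a:[0,\infty)\to L^2$ be a locally absolutely continuous curve in a Gaussian model, with $a_0=0$. Set

$$\rho_t=\mathsf y-\mathsf Pa_t,\qquad g_t=\mathsf P^*\rho_t,\qquad\theta_t=\|g_t\|_\infty .$$

We call $a$ a *flow* if, for almost every $t$,

$$\|\dot a_t\|_1=\theta_t\qquad\text{and}\qquad\mathbb E[g_t\dot a_t]=\theta_t^2 .\tag{5}$$

This is a restatement of (M4).

**Lemma 7.** *Every Gaussian model has a flow, and all its flows have the same residual $\rho$. The functions $\rho$ and $\theta^2$ are locally Lipschitz on $(0,\infty)$, and almost everywhere*

$$\frac d{dt}\|\rho_t\|^2=-2\theta_t^2,\qquad\frac d{dt}\theta_t^2=-2\|\dot\rho_t\|^2,\qquad\|\dot\rho_t\|\le\frac{\theta_{t/2}}{\sqrt t}.\tag{6}$$

*For $t\le1$, we have $\theta_t\le Ct^{-1/4}$ and $\|\dot a_t\|_2\le Ct^{-3/4}$, uniformly for $\delta$ in a compact subset of $(0,\infty)$.*

*Proof.* See Appendix C. ∎

We now compare the algorithm with the flow. Write $\alpha^n(t)=\alpha_{k(t)}$, $r^n(t)=r_{k(t)}$ and $\theta^n(t)=\|P^\top r^n(t)\|_\infty$.

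**Proposition 8.** *Along a subsequence, there is a flow $a$ of the canonical model such that $\alpha^n(t)\rightharpoonup a_t$ and $r^n(t)\to\rho_t$ for every $t$. Moreover $\theta^n$ converges weakly to $\theta$ in $L^2(0,\infty)$.*

*Proof.* Let $h=\nu/d$. One iteration moves $\alpha$ by $h\theta^n$ in the norm $\|\cdot\|_1$. It lowers $\|r\|^2$ by $(2-\nu|P_{i_k}|^2)\,h\,(\theta^n)^2$. Hence $\int_0^\infty(\theta^n)^2\le C$, and

$$\|\alpha^n(t)-\alpha^n(s)\|_1\le\int_s^t\theta^n+C\sqrt h,\qquad\|r^n(t)\|^2\le\|y\|^2-(2-o(1))\int_0^{(t-h)_+}(\theta^n)^2 .\tag{7}$$

By (4) with $I=\emptyset$, the norms $\|\alpha^n(t)\|_2$ are bounded, locally uniformly in $t$. Extract a subsequence on which $\theta^n$ converges weakly to some $\bar\theta$, and $\alpha^n(t)\rightharpoonup\bar a_t$ for rational $t$. Testing (7) against bounded variables extends the latter convergence to all $t$. Set $\bar\rho=\mathsf y-\mathsf P\bar a$ and $\bar g=\mathsf P^*\bar\rho$. Then

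$$\|\bar a_t-\bar a_s\|_1\le\int_s^t\bar\theta,\qquad\|\bar g_t\|_\infty\le\bar\theta_t\ \text{ for almost every }t .\tag{8}$$

For the second bound, pass to the limit in $\int_s^t\langle P^\top r^n,v_n\rangle\le\|v_n\|_1\int_s^t\theta^n$, with $v_n\to v$ and $v$ in a countable dense set. Then differentiate in $t$.

Let $a$ be any flow, and let $c(t)=\langle\bar\rho_t,\rho_t\rangle$. For $0<s<t$,

$$c(t)-c(s)=-\mathbb E[(\bar a_t-\bar a_s)g_t]+\langle\bar\rho_s,\rho_t-\rho_s\rangle .$$

The first term is at most $\theta_s\int_s^t\bar\theta$ in absolute value. Thus $c$ is locally absolutely continuous on $(0,\infty)$, and almost everywhere

$$c'\ge-\theta\bar\theta-\mathbb E[\bar g\dot a]\ge-2\theta\bar\theta.$$

As $t\to0$, the residual $\rho_t$ tends to $\mathsf y$ strongly and $\bar\rho_t$ tends to $\mathsf y$ weakly. Therefore $c(t)\ge\|\mathsf y\|^2-2\int_0^t\theta\bar\theta$.

Take any sequence $\hat r_n\to\rho_t$. With (6) and (7), we get

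$$\limsup\|r^n(t)-\hat r_n\|^2=\limsup\|r^n(t)\|^2-2c(t)+\|\rho_t\|^2\le-2\int_0^t(\theta-\bar\theta)^2 .$$

It follows that $r^n(t)\to\rho_t$, that $\bar\rho=\rho$, and that $\bar\theta=\theta$. By (8) and Lemma 5, the curve $\bar a$ is locally absolutely continuous in $L^2$. Its velocity $v$ satisfies $\|v\|_1\le\theta$ and $\mathbb E[gv]=-\langle\rho,\dot\rho\rangle=\theta^2$. So $\bar a$ is a flow. ∎

### 2.3 The moving atoms never saturate the samples

When $\delta>1$, the operator $\mathsf P$ has a kernel. Two flows could then share their residual and have different test errors. We exclude this by leaving out a small random fraction of the atoms.

Fix a flow $a$ of the canonical model, and set $x_t=\mathsf y-Ja_t$. Adjoin an independent uniform variable $U$ on $[0,1]$, take $\mathcal N=L^2(\sigma(U))$ with $\varepsilon=1$, and extend $G$ by Lemma 4. By (3), the operators $\mathsf P$ and $\mathsf P^*$ are unchanged on $L^2(\mathcal F_0)$ and $\mathcal H_0$.

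For $\eta\in(0,1)$, let $B=\{U\le\eta^2\}$. Multiplication by $1_B$ acts on both summands of $\mathcal H$. The variable $U$ is independent of the pair formed by $A$ and the range of $G$. Hence

$$\|1_Bq\|=\eta\|q\|\quad(q\in\mathcal H_0),\qquad G^*(1_Bv)=\eta^2G^*v\quad(v\in L^2(\mathcal F_0)).\tag{9}$$

**Lemma 9.** *Let $N$ be an orthogonal projection of $\mathcal H_0$. There is a curve $u$ in $\mathcal H$ such that $1_Bu_t=1_BN\rho_t$ and*

$$\|u_t\|^2+2\int_0^t\mathbb E\big[1_{B^c}|\dot a_s|\,|\mathsf P^*u_s|\big]ds\le\eta^2\Big(\|Nx_0\|+\int_0^t\big(\|N\dot x_s\|+\eta\sqrt\delta\,\|\dot a_s\|_2\big)ds\Big)^2 .$$

*Proof.* We construct a $\sigma$-field $\mathcal F'$ and a closed subspace $\mathcal H'$ such that

$$\mathcal H'=1_B\ker N\ \oplus\ 1_{B^c}\big(\mathcal N\oplus L^2(\mathcal F')\big),\qquad\mathcal F'=\sigma(A,U,G\mathcal H').$$

To do so, start from $\sigma(A,U)$, apply the two formulas alternately, and take the increasing limit. Let $Q$ be the projection onto $\mathcal H'$, and set $u_t=(1-Q)\rho_t$.

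The projection $Q$ commutes with $1_B$. By (9), we have $(1-Q)1_Bq=1_BNq$ for $q\in\mathcal H_0$. This gives $1_Bu_t=1_BN\rho_t$. Since $\rho_0=x_0$ and $1_{B^c}x_0\in\mathcal H'$, it also gives $\|u_0\|=\eta\|Nx_0\|$.

By (3), the operator $\mathsf P$ maps $1_{B^c}L^2(\mathcal F')$ into $\mathcal H'$. Thus $\mathbb E[v\,\mathsf P^*Q\rho_t]=\mathbb E[vg_t]$ for every $v$ in that space. The variable $1_{B^c}\mathsf P^*Q\rho_t$ is $\mathcal F'$-measurable, so

$$\mathsf P^*u_t=g_t-\mathbb E[g_t\mid\mathcal F']\quad\text{on }B^c .$$

Where $\dot a_t\ne0$, we have $g_t=\theta_t\operatorname{sign}(\dot a_t)$, while $|\mathbb E[g_t\mid\mathcal F']|\le\theta_t$. Hence $\dot a_t\,\mathsf P^*u_t\ge0$ on $B^c$, and

$$\frac12\frac d{dt}\|u_t\|^2=-\mathbb E\big[1_{B^c}|\dot a_t|\,|\mathsf P^*u_t|\big]-\langle\mathsf P(1_B\dot a_t),u_t\rangle .$$

By (9), $\mathsf P(1_B\dot a_t)=-1_B\dot x_t+\eta^2\sqrt\delta\,G^*\dot a_t$. So the last inner product is at most $\eta(\|N\dot x_t\|+\eta\sqrt\delta\|\dot a_t\|_2)\|u_t\|$ in absolute value. Integrating this differential inequality gives the claim. ∎

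The choice $N=\mathrm{Id}$ shows that, in the limit, the ratio of moving atoms to samples is less than one.

**Lemma 10.** *Every flow of the canonical model satisfies $\delta\Pr(\dot a_t\ne0)<1$ for almost every $t$.*

*Proof.* Apply Lemma 9 with $N=\mathrm{Id}$ and $\eta=2^{-m}$. Write $B_m$ for the event, and $u^m$ for the curve $u/\eta$. For each $t$, the sequence $u^m_t$ is bounded. For each $T$, the integral over $[0,T]$ of $\mathbb E[1_{B_m^c}|\dot a_t||\mathsf P^*u^m_t|]$ is $O(2^{-m})$. Therefore this expectation tends to zero for almost every $t$.

Fix such a $t$ at which (5) holds, and let $S=\{\dot a_t\ne0\}$. Then $\mathsf P^*u^m_t\to0$ in probability on $S$. Along a subsequence, $u_t^m$ has a weak limit $u^\infty$, and $\mathsf P^*u^\infty=0$ on $S$.

Set $q_m=u^m_t-u^\infty$, and extract again so that $\|q_m\|\to\ell$. The sequence $q_m$ tends weakly to zero, and

$$J^*q_m+\sqrt\delta\,Gq_m\to0\quad\text{in probability on }S .$$

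The Gaussian $Gq_m$ is independent of $A$, and its covariance with each $Z_k$ tends to zero. Approximating $S$ by events that involve finitely many $Z_k$, we obtain $\mathbb E[1_S(Gq_m)^2]\to\ell^2\Pr(S)$. The fourth moments of $Gq_m$ are bounded, so events of vanishing probability may be discarded. Thus

$$\liminf\|1_{S\setminus B_m}J^*q_m\|_2^2\ge\delta\Pr(S)\,\ell^2 .$$

On $B_m$, we have $\|1_{B_m}q_m\|\to\|\rho_t\|$ by (9). Adding the two contributions gives

$$\ell^2\ge\delta\Pr(S)\,\ell^2+\|\rho_t\|^2 .$$

If $\rho_t\ne0$, this forces $\delta\Pr(S)<1$. If $\rho_t=0$, then $\theta_t=0$ and $\Pr(S)=0$. ∎

Projections of rank one produce the memory kernel.

**Lemma 11.** *For every $t$, there is a measurable $\chi_t:[0,t]\to[-1,1]$ such that $\rho_t=\chi_t[x]$.*

*Proof.* Let $N$ be the projection onto a unit vector $q\in\mathcal H_0$. Then $\eta|\langle\rho_t,q\rangle|=\|1_Bu_t\|\le\|u_t\|$. Letting $\eta\to0$ in Lemma 9 gives

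$$|\langle\rho_t,q\rangle|\le|\langle x_0,q\rangle|+\int_0^t|\langle\dot x_s,q\rangle|\,ds .$$

The right-hand side is the support function of the convex, weakly compact set $\{\chi_t[x]:|\chi_t|\le1\}$. So this set contains $\rho_t$. ∎

Every Gaussian model contains a copy of the canonical one. Indeed, define recursively $Z_0=G\varepsilon$ and $Z_k=GJ\phi_k(A,Z_0,\dots,Z_{k-1})$. By induction, these are i.i.d. standard Gaussians independent of $A$. By (3), $\mathsf P$ and $\mathsf P^*$ restrict to the canonical operators on $L^2(\mathcal F_0)$ and $\mathcal H_0$.

**Proposition 12.** *The canonical model has a unique flow. In any Gaussian model, the only flow is that of the canonical copy.*

*Proof.* Let $a$ and $a'$ be flows of the canonical model. They have the same $g$, so their velocities never have opposite signs, and $(a+a')/2$ is a flow. By Lemma 10 applied to this average, for almost every $t$ the variable $v=\dot a_t-\dot a_t'$ is supported on an event $S$ with $\delta\Pr(S)<1$. Also $\mathsf Pv=0$.

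Take $v_n\to v$ and $1_{S_n}\to1_S$. Then $|S_n|/n\to\delta\Pr(S)$, while $\|Pv_n\|\to0$ and $\|v_n1_{S_n^c}\|_1\to0$. Inequality (4) gives $v=0$.

Now let $a$ be a flow of any model, and let $a^0$ be the flow of the canonical copy. Both are flows of the larger model, so they share $\rho$ and $g$, and $g$ is $\mathcal F_0$-measurable.

Since $\mathsf P$ and $\mathsf P^*$ preserve the canonical copy, the curve $\mathbb E[a_t\mid\mathcal F_0]$ also has residual $\rho$. Since $\dot a_t=|\dot a_t|\operatorname{sign}(g_t)$, it satisfies (5). It therefore equals $a^0$, and $\mathbb E[|\dot a_t|\mid\mathcal F_0]=|\dot a^0_t|$.

So $v=\dot a_t-\dot a_t^0$ is supported on $S=\{\dot a_t^0\ne0\}$. It is orthogonal to $L^2(\mathcal F_0)$, which makes $GJv$ independent of $S$. Hence

$$0=\langle Jv,\mathsf Pv\rangle=\|v\|_2^2+\sqrt\delta\,\mathbb E[v\,1_S\,GJv]\ge\big(1-\sqrt{\delta\Pr(S)}\big)\|v\|_2^2 .$$

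By Lemma 10, $v=0$ for almost every $t$. ∎

### 2.4 Proof of Theorem 2

**The mean-field equations.** In any Gaussian model, set $x_t=\mathsf y-Ja_t$ and $w_t=\sqrt\delta\,Gx_t$. Then (M1) holds and $\rho_t=x_t-\sqrt\delta\,G^*a_t$. Moreover

$$\mathsf P^*x_t=A+w_t-a_t,\qquad\delta\langle\rho_t,x_s\rangle=\mathbb E[(w_t-\delta a_t)w_s].\tag{10}$$

For the canonical flow, Lemma 11 gives $\sqrt\delta\,G\rho_t=\chi_t[w]$. With (10), it yields (M2) and (M3). This proves existence, with $\mathcal E(t)=\delta\|\rho_t\|^2$ and $\mathcal R(t)=\delta\|x_t\|^2$.

Conversely, take a solution of (M1)–(M4), on the $\sigma$-field that it generates together with $A$. Take $\mathcal N=\mathbb R$, and let $V$ be the closed span of the vectors $x_t$. By (M1), the map $\sqrt\delta\,x_t\mapsto w_t$ defines an isometry $G$ on $V$. Extend it by Lemma 4.

Since $GV^\perp$ is independent of $a_t$, both $G^*a_t$ and $\rho_t$ lie in $V$. By (M2) and (10), the vectors $\rho_t$ and $\chi_t[x]$ have the same inner product with every $x_s$. They are therefore equal. Then (M3) reads $g_t=\mathsf P^*\rho_t$, and (M4) says that $a$ is a flow. Proposition 12 gives uniqueness.

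**Strong convergence of the coefficients.** Let $a$ be the canonical flow. For each $t$, choose $\hat a^n(t)\to a_t$, and set

$$D(t)=\limsup_n\|\alpha^n(t)-\hat a^n(t)\|_2 .$$

For $s<t$, let $\Delta_n$ and $\hat\Delta_n$ be the increments of $\alpha^n$ and $\hat a^n$ over $[s,t]$. By Proposition 8 and (7), both converge weakly to $a_t-a_s$, and both have $\|\cdot\|_1$ norm at most $\int_s^t\theta+o(1)$. In addition, $\|P(\Delta_n-\hat\Delta_n)\|\to0$. So (4) with $I=\emptyset$ gives $|D(t)-D(s)|\le C\int_s^t\theta$. Thus $D$ is locally absolutely continuous, with $D(0)=0$.

Fix $s>0$ at which (5) and Lemma 10 hold. Let $S=\{\dot a_s\ne0\}$ and $\psi=\operatorname{sign}(\dot a_s)$. Choose $1_{S_n}\to1_S$ and, by clipping, $\psi_n\to\psi$ with $|\psi_n|\le1_{S_n}$. Then

$$\limsup_n\|\Delta_n1_{S_n^c}\|_1\le\limsup_n\big(\|\Delta_n\|_1-\langle\Delta_n,\psi_n\rangle\big)\le\int_s^t\theta-\mathbb E[\psi(a_t-a_s)] .$$

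The right-hand side is $o(t-s)$ as $t\downarrow s$, because $\mathbb E[\psi\dot a_s]=\theta_s$. The same holds for $\hat\Delta_n$. Now (4) with $I=S_n$ gives $|D(t)-D(s)|=o(t-s)$.

Hence $D'=0$ almost everywhere, and $\alpha^n(t)\to a_t$ for every $t$. By Proposition 6, this gives item 2 and the pointwise convergence of both errors.

**Uniformity in time.** Let $t_n\to t$. By (7), $\|\alpha^n(t_n)-\alpha^n(t)\|_1\to0$, so $r^n(t_n)\rightharpoonup\rho_t$. The functions $\|r^n(\cdot)\|$ are monotone and have a continuous limit. So the norms converge too, and $r^n(t_n)\to\rho_t$. Then (4) gives $\alpha^n(t_n)\to a_t$. This proves item 1.

Finally let $\delta\ne1$, and let $r_\infty$ be the projection of $y$ onto $\ker P^\top$. For large $n$,

$$\theta^n(t)^2\ge\|P^\top r^n(t)\|_2^2\ge\tfrac12\gamma^2\|r^n(t)-r_\infty\|^2 .$$

Thus $\|r^n(t)-r_\infty\|^2$ and $\int_t^\infty(\theta^n)^2$ are both at most $Ce^{-\gamma^2t/2}$. Cauchy-Schwarz on unit intervals gives $\int_t^\infty\theta^n\le Ce^{-\gamma^2t/4}$. By (4),

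$$\sup_{t\ge T}\|\alpha^n(t)-\alpha^n(T)\|_2\le Ce^{-\gamma^2T/4}.$$

The same bound passes to $a$, and item 3 follows. ∎

## 3. The transition phase and double descent

We now assume $\sigma>0$, and study the limit curves when $\delta$ is close to $1$. Our reference is the gradient flow $\dot\alpha=P^\top(y-P\alpha)$. On our time scale, it is the mean trajectory of coordinate descent with the same small step and uniformly random coordinates.

Let $p_\delta(\lambda)=\sqrt{((1+\sqrt\delta)^2-\lambda)_+(\lambda-\gamma^2)_+}\,/(2\pi\delta\lambda)$ be the Marchenko-Pastur density. Set $b=\mathbb EA^2$ and $\mathcal E_\star=\sigma^2(1-\delta)_+$. By rotational invariance, the training and test errors of gradient flow converge to the classical expressions

$$\mathcal E_{\rm GF}(t)=\mathcal E_\star+\delta\int(\sigma^2+b\lambda)\,e^{-2\lambda t}\,p_\delta(\lambda)\,d\lambda,$$

$$\mathcal R_{\rm GF}(t)=\sigma^2+b(\delta-1)_++\delta\int\Big(b\,e^{-2\lambda t}+\sigma^2\frac{(1-e^{-\lambda t})^2}\lambda\Big)p_\delta(\lambda)\,d\lambda .$$

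### 3.1 Greedy selection is worth a factor $\pi/2$

**Theorem 13.** *There are $\gamma_0>0$ and $C$, depending only on $\sigma>0$ and the law of $A$, such that for all $\gamma\le\gamma_0$ and $t\ge1$,*

$$\big|\mathcal E(t)-\mathcal E_{\rm GF}(\pi t/2)\big|\le Ct^{-9/16},\qquad\Big|\frac{\mathcal R(t)}{\mathcal R_{\rm GF}(\pi t/2)}-1\Big|\le C\big(t^{-1/8}+\gamma^{1/4}\big).$$

*Proof.* See Appendix D. ∎

For $t=O(\gamma^{-2})$, the excess error $\mathcal E_{\rm GF}-\mathcal E_\star$ is of order $t^{-1/2}$. The first bound is thus of lower order throughout the slow phase.

The reason behind the theorem is that slow directions are nearly Gaussian. For every $v\in L^2$,

$$\|v+GJv\|_2^2=2\langle Jv,Jv+G^*v\rangle\le2\|v\|_2\big(\|\mathsf Pv\|+\gamma\|v\|_2\big).\tag{11}$$

On centered Gaussian variables, $\|\cdot\|_1^2=\frac2\pi\|\cdot\|_2^2$. So the two geometries differ only by a change of clock. The next lemma makes this precise. We write $\Pi=GG^*$ for the projection onto the range of $G$.

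**Lemma 14.** *For $\delta\in[1/2,2]$ and almost every $t\ge1$,*

$$\Big\|\dot a_t-\frac\pi2\Pi g_t\Big\|_2\le C\big(t^{-1/2}+\gamma\big)^{1/4}\,\theta_{t/2}.$$

*Proof.* Let $\zeta=-GJ\dot a_t$ and $\kappa=(t^{-1/2}+\gamma)^{1/2}$. By Lemma 5 and (6), we have $\|\dot a_t\|_2\le C\theta_{t/2}$. Then (11) gives $\|\dot a_t-\zeta\|_2\le C\kappa\,\theta_{t/2}$. With (5), this yields

$$\|\zeta\|_2^2=\frac\pi2\|\zeta\|_1^2\le\frac\pi2\theta_t^2+C\kappa\,\theta_{t/2}^2,\qquad\mathbb E[\zeta\,\Pi g_t]=\mathbb E[\zeta g_t]\ge\theta_t^2-C\kappa\,\theta_{t/2}^2 .$$

Next, $\|\Pi g_t\|_2^2=\mathbb E[g_t\Pi g_t]\le\theta_t\|\Pi g_t\|_1$. Since $\Pi g_t$ is Gaussian, this gives $\|\Pi g_t\|_2^2\le\frac2\pi\theta_t^2$.

Expand $\|\zeta-\frac\pi2\Pi g_t\|_2^2$ with these three bounds. The terms in $\theta_t^2$ cancel, and what remains is at most $C\kappa\,\theta_{t/2}^2$. ∎

### 3.2 The linear rate and the test error

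**Corollary 15.** *Let $\sigma>0$.*

1. *For $\delta=1$, as $t\to\infty$,*
$$\mathcal E(t)\sim\frac{\sigma^2}{\pi\sqrt t},\qquad\mathcal R(t)\sim2(\sqrt2-1)\,\sigma^2\sqrt t .$$
2. *For $\delta\ne1$, the rate $\Lambda=\lim_{t\to\infty}-\frac1t\log(\mathcal E(t)-\mathcal E_\star)$ exists in $(0,\infty)$. As $\delta\to1$ from either side,*
$$\Lambda\sim\frac\pi4(1-\delta)^2,\qquad\mathcal R(\infty)\sim\frac{\sigma^2}{|1-\delta|},\qquad\Lambda\,\mathcal R(\infty)^2\to\frac\pi4\sigma^4 .$$

*Proof.* For item 1, use $p_1(\lambda)\sim1/(\pi\sqrt\lambda)$ near zero. This gives

$$\mathcal E_{\rm GF}(t)\sim\frac{\sigma^2}{\sqrt{2\pi t}},\qquad\mathcal R_{\rm GF}(t)\sim2(2-\sqrt2)\,\sigma^2\sqrt{t/\pi}.$$

Then apply Theorem 13. The same theorem gives the estimate of $\mathcal R(\infty)$, because $\mathcal R_{\rm GF}(\infty)=\sigma^2/|1-\delta|+O(1)$.

For the rate, let $\rho_\infty$ be the projection of $\mathsf y$ onto $\ker\mathsf P^*$, and let $\tilde\rho=\rho-\rho_\infty$. Then $\mathcal E-\mathcal E_\star=\delta\|\tilde\rho\|^2$ (see Appendix D). Its logarithmic derivative is $-\Lambda_t$, where $\Lambda_t=2\theta_t^2/\|\tilde\rho_t\|^2$.

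We have $\theta^2=-\langle\tilde\rho,\dot\rho\rangle\le\|\tilde\rho\|\|\dot\rho\|$. With (6), this shows that $\Lambda_t$ is nonincreasing, a known property of homogeneous gradient flows (Bungert and Burger, 2020). Since $\tilde\rho_0\ne0$, the curve $\tilde\rho$ never vanishes, and $\Lambda=\inf_t\Lambda_t$.

For the lower bound, note that $\|\mathsf Pv\|\ge\gamma\|v\|_2$ if $\delta<1$, and that $\|\mathsf P^*u\|_2\ge\gamma\|u\|$ if $\delta>1$. In both cases $\tilde\rho_t=\mathsf Pv$ for some $v$ with $\|v\|_2\le\|\tilde\rho_t\|/\gamma$. By (11),

$$\|\tilde\rho_t\|^2=\mathbb E[g_tv]\le\theta_t\|v\|_1\le\theta_t\|\tilde\rho_t\|\Big(\frac{\sqrt{2/\pi}}\gamma+\frac2{\sqrt\gamma}\Big).$$

Hence $\Lambda\ge\pi\gamma^2/(1+\sqrt{2\pi\gamma})^2$.

For the upper bound, fix $T\ge1$ and substitute $\lambda=\gamma^2x$. By Theorem 13, as $\gamma\to0$,

$$\frac{\mathcal E(T/\gamma^2)-\mathcal E_\star}{\sigma^2\gamma}\to H(T)=\int_1^\infty e^{-\pi Tx}\,\frac{\sqrt{x-1}}{\pi x}\,dx .$$

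For $T>1$, the rate $\Lambda$ is at most the average of $\Lambda_t$ over $[\gamma^{-2},T\gamma^{-2}]$. So

$$\limsup_{\gamma\to0}\frac{\Lambda}{\gamma^2}\le\frac{\log(H(1)/H(T))}{T-1},$$

and the right-hand side tends to $\pi$ as $T\to\infty$. Thus $\Lambda\sim\pi\gamma^2$, and $\gamma\sim|1-\delta|/2$. ∎

On our time scale, the norm-equivalence bound $\mu_1\ge\mu_2/d$ used by Moucer, Taylor and Bach guarantees the rate $2\gamma^2$. Near the threshold, the true small-step rate is larger by the factor $\pi/2$. The same constant, due to Nesterov (1998), bounds the gap of their semidefinite relaxation.

## Conclusion and future works

On Gaussian least-squares problems, matching pursuit with small steps has a deterministic trajectory, which we characterized for every aspect ratio. Near $d=n$, the method moves in nearly Gaussian directions, and there the $\ell_1$-geometry only multiplies its speed by $\pi/2$. The slowdown and the peak of the test error then come from the same small singular values, and the time scale of convergence is proportional to the square of the peak.

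Two questions remain open. For a fixed step size, the jumps of the algorithm do not vanish in the limit, and the inequality in Proposition 8 no longer closes. For regularized matching pursuit, the set of allowed directions depends on the signs of the coefficients, and the residual no longer follows the convex gradient flow of Lemma 7. Each case needs a new uniqueness argument.

## References

- A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
- Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 57, 2011.
- M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58, 2012.
- M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias-variance trade-off. *PNAS*, 116, 2019.
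- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.
- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- P. Bühlmann. Boosting for high-dimensional linear models. *Ann. Statist.*, 34, 2006.
- L. Bungert and M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *J. Evol. Equ.*, 20, 2020.
- M. Celentano, C. Cheng and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.
- M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Ann. Statist.*, 32, 2004.
- R. M. Freund, P. Grigas and R. Mazumder. A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.*, 45, 2017.
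- J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.*, 29, 2001.
- C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborová. Rigorous dynamical mean-field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.*, 6, 2024.
- T. Hastie, J. Taylor, R. Tibshirani and G. Walther. Forward stagewise regression and the monotone lasso. *Electron. J. Stat.*, 1, 2007.
- J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- K. Kuwae and T. Shioya. Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry. *Comm. Anal. Geom.*, 11, 2003.
- Y. Li and Y. Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502, 2021.
- T. Liang and P. Sur. A precise high-dimensional asymptotic theory for boosting and minimum-$\ell_1$-norm interpolated classifiers. *Ann. Statist.*, 50, 2022.
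- F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. Stich and M. Jaggi. On matching pursuit and coordinate descent. *ICML*, 2018.
- L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 49, 2021.
- A. Montanari and Y. Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. *Information and Inference*, 2024.
- C. Moucer, A. B. Taylor and F. Bach. Geometry-dependent matching pursuit: a transition phase for convergence on linear regression and LASSO. arXiv:2403.03072, 2024.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9, 1998.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.
- C. Paquette, B. van Merriënboer, E. Paquette and F. Pedregosa. Halting time is predictable for large models: a universality property and average-case analysis. *Found. Comput. Math.*, 23, 2023.
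- T. Poggio, G. Kur and A. Banburski. Double descent in the condition number. arXiv:1912.06190, 2019.
- E. Sandier and S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg-Landau. *Comm. Pure Appl. Math.*, 57, 2004.
- *Small steps or many trees? An exact theory of boosting in high dimensions.* arXiv:2612.10720, 2026.
- Y. Su, J. Li and Y. Liu. When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314, 2026.
- G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

## Appendix

| Appendix | Content |
|---|---|
| A | Extension of Gaussian models, and inequality (4) |
| B | Convergence of the design to the canonical model |
| C | Existence and regularity of the flow |
| D | Comparison with gradient flow near the threshold |

## Appendix A. Mathematical tools

### A.1 Proof for Lemma 4

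Let $\Omega_0$ be the original space. Given $\Omega_m$, form $\Omega_{m+1}$ by adjoining a new i.i.d. standard Gaussian sequence. Take an orthonormal basis of the complement of the current domain of $G$ in $\mathcal N\oplus L^2(\Omega_m)$, and map it to distinct new Gaussians.

The extended map is an isometry, and its range is Gaussian and independent of $A$. On the product of all these spaces, the union of the domains is dense. Extend $G$ by continuity. Then $GV^\perp$ lies in the closed span of the adjoined variables. ∎

### A.2 Inequality (4) holds with probability tending to one

Let $m=\lfloor(1-c/2)n\rfloor$ and $K=2+\sqrt\delta$. We may assume $\|P\|_{\rm op}\le K$. For a fixed $v$ with $|v|=1$, the chi-square lower tail gives $\Pr(|Pv|\le s)\le(\sqrt e\,s)^n$.

The unit vectors with at most $m$ nonzero entries have an $\epsilon$-net of size at most $2^d(3/\epsilon)^m$. For a small enough constant $\epsilon$, we have $2^d(3/\epsilon)^m(2\sqrt eK\epsilon)^n\to0$. So, with probability tending to one, $|Pv|\ge K\epsilon|v|$ for every $m$-sparse $v$.

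Given $v$ and $I$, let $v'$ keep the entries in $I$ and the $\lfloor cn/2\rfloor$ largest entries outside $I$. Then $v'$ is $m$-sparse, and

$$\|v-v'\|_2\le\sqrt{2d/(cn)}\ \|v1_{I^c}\|_1,\qquad K\epsilon\|v'\|_2\le\|Pv\|+K\|v-v'\|_2 .$$

Together these give (4). ∎

## Appendix B. Proof for Proposition 6

**An orthonormal recursion.** Set $u_0=\sqrt\delta\,\xi$ and $f_0=0$. For $k\ge0$, define

$$z_k=\frac{P^\top u_k-f_k}{\sqrt\delta},\qquad f_{k+1}=\phi_{k+1}(\alpha_\star,z_0,\dots,z_k),\qquad u_{k+1}=Pf_{k+1}-\sqrt\delta\sum_{l\le k}\mathbb E[\phi_{k+1}Z_l]\,u_l .\tag{12}$$

We claim that $u_0/\sqrt\delta,\ z_0,\ u_1/\sqrt\delta,\ z_1,\dots$ are independent standard Gaussian vectors, up to errors whose normalized norms tend to zero in probability. We denote such errors by $o(1)$, and argue by induction.

At each stage, the law of large numbers shows that the empirical law of $(\alpha_\star,z_0,z_1,\dots)$ constructed so far converges in $W_2$ to that of $(A,Z_0,Z_1,\dots)$. So the families $(u_l)_{l\ge0}$ and $(f_l)_{l\ge1}$ constructed so far are asymptotically orthonormal.

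Condition on $\xi$ and on the products $P^\top u_l$ and $Pf_l$ already computed. Let $\Pi_u$ and $\Pi_f$ project onto the spans of the corresponding $u_l$ and $f_l$. The block $\Pi_u^\perp P\Pi_f^\perp$ then has the same law as for a new Gaussian matrix. This is the conditioning lemma of Bolthausen (2014) and Bayati and Montanari (2011).

Consider first $P^\top u_k$. Since $\Pi_uu_k=o(1)$,

$$P^\top u_k=\sum_{1\le l\le k}\langle u_k,Pf_l\rangle f_l+\Pi_f^\perp P^\top\Pi_u^\perp u_k+o(1).$$

By (12), the sum is $f_k+o(1)$. The projection $\Pi_f$ has bounded rank, so the second term is $\sqrt\delta$ times a new standard Gaussian vector, up to $o(1)$. This proves the claim for $z_k$.

In the same way,

$$Pf_{k+1}=\sum_{l\le k}\langle P^\top u_l,f_{k+1}\rangle u_l+\Pi_u^\perp P\Pi_f^\perp f_{k+1}+o(1).$$

Here $\langle P^\top u_l,f_{k+1}\rangle=\langle f_l+\sqrt\delta z_l,f_{k+1}\rangle\to\sqrt\delta\,\mathbb E[\phi_{k+1}Z_l]$. This proves the claim for $u_{k+1}$.

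**Weak and strong convergence.** Extract a subsequence along which these countably many limits hold almost surely. We require the same of the singular value bounds, and of Appendix A.2 for rational $c$. This gives item 5.

For a bounded sequence $v_n\in\mathbb R^d$, write $v_n\rightharpoonup v$ if $\langle v_n,f_k\rangle\to\mathbb E[v\phi_k]$ for all $k\ge1$. Write $v_n\to v$ if

$$\lim_{K\to\infty}\limsup_n\Big\|v_n-\sum_{1\le k\le K}\mathbb E[v\phi_k]f_k\Big\|_2=0 .$$

In $\mathbb R^n$, use the same definitions with the vectors $(u_k)_{k\ge0}$ and the basis $(\varepsilon,J\phi_1,J\phi_2,\dots)$. Item 1 follows from asymptotic orthonormality, Bessel's inequality and diagonal extraction.

Let $\psi$ be Lipschitz. By $W_2$ convergence, $\psi(\alpha_\star,z_0,\dots,z_k)$ converges weakly to $\psi(A,Z_0,\dots,Z_k)$, and the norms converge. So the convergence is strong. In particular $\alpha_\star\to A$ and $z_k\to Z_k$. Every strongly convergent sequence is approximated by vectors of this form, which gives item 3.

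Equations (12) express $P^\top u_k$ and $Pf_{k+1}$ by the same formulas as $\mathsf P^*$ and $\mathsf P$ on the corresponding basis vectors. All these operators are uniformly bounded, so they preserve strong convergence. By duality they preserve weak convergence. Finally $y=P\alpha_\star+\sigma u_0/\sqrt\delta\to\mathsf y$. This gives item 2.

For item 4, take $v_n\to1_S$ and $S_n=\{j:v_{n,j}>1/2\}$. Coordinatewise, $|v_n-1_{S_n}|=\operatorname{dist}(v_n,\{0,1\})$, and this tends to zero by item 3. ∎

## Appendix C. Proof for Lemma 7

We use the following result (Brezis, 1973, Theorems 3.1 and 3.2). Let $\Phi$ be a proper, convex, lower semicontinuous function on a Hilbert space, and let $\mathsf y$ lie in the closure of its domain. There is a unique continuous curve $\rho$, locally Lipschitz on $(0,\infty)$, with $\rho_0=\mathsf y$ and $-\dot\rho\in\partial\Phi(\rho)$ almost everywhere. Its speed is nonincreasing, and $\Phi(\rho_t)$ is locally Lipschitz on $(0,\infty)$ with derivative $-\|\dot\rho_t\|^2$.

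Integrating the subgradient inequality along this curve gives, for every $q$,

$$\Phi(\rho_t)\le\Phi(q)+\frac{\|\mathsf y-q\|^2}{2t}.\tag{13}$$

**The potential.** Let $\Psi(x)=\min\{\frac12\|v\|_1^2:v\in L^2,\ \mathsf Pv=x\}$, half the squared gauge of the atoms. By Lemma 5 and weak compactness, the minimum is attained when finite, and $\Psi$ is convex and lower semicontinuous. Its conjugate is $\Phi(\rho)=\frac12\|\mathsf P^*\rho\|_\infty^2$.

By the Fenchel equality, $x\in\partial\Phi(\rho)$ if and only if $x=\mathsf Pv$ for some $v$ with $\|v\|_1=\|\mathsf P^*\rho\|_\infty$ and $\mathbb E[v\,\mathsf P^*\rho]=\|v\|_1^2$. Thus the residual of any flow solves $-\dot\rho\in\partial\Phi(\rho)$. By monotonicity of $\partial\Phi$, it is unique.

**The initial condition.** The set $C_0\{\mathsf P^*u+h':\|u\|\le1,\ \|h'\|_\infty\le1\}$ is convex and weakly compact. By Lemma 5, its support function dominates $\|\cdot\|_2$. So every $h\in L^2$ can be written as

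$$h=\mathsf P^*u+h',\qquad\|u\|\le C_0\|h\|_2,\quad\|h'\|_\infty\le C_0\|h\|_2 .$$

The variable $g_0=A+\sqrt\delta\,G\mathsf y$ lies in $L^4$. Let $h$ be the difference between $g_0$ and its clipping at level $M\ge1$, so that $\|h\|_2\le C/M$. Then $q=\mathsf y-u$ satisfies $\|\mathsf y-q\|\le C/M$ and $\Phi(q)\le CM^2$. Hence $\mathsf y$ is in the closure of the domain, and $\rho$ exists.

Taking $M=t^{-1/4}$ in (13) gives $\theta_t\le Ct^{-1/4}$ for $t\le1$. The first identity in (6) follows from the Fenchel equality, and the second from the derivative of $\Phi(\rho_t)$. Since the speed is nonincreasing,

$$t\|\dot\rho_t\|^2\le2\int_{t/2}^t\|\dot\rho\|^2\le\theta_{t/2}^2.$$

**The coefficients.** For almost every $t$, the closed convex set $\{v:\mathsf Pv=-\dot\rho_t,\ \|v\|_1\le\theta_t\}$ is nonempty, and its elements satisfy (5). By Lemma 5, their $L^2$ norms are at most $C_0(\|\dot\rho_t\|+\theta_t)$. For $t\le1$, this is at most $Ct^{-3/4}$.

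Let $v_t$ be the element of least $L^2$ norm. It is measurable in $t$, being the limit as $\epsilon\to0$ of the minimizers of

$$\|\mathsf Pv+\dot\rho_t\|^2+(\|v\|_1-\theta_t)_+^2+\epsilon\|v\|_2^2.$$

Then $a_t=\int_0^tv_s\,ds$ is a flow. ∎

## Appendix D. Proof for Theorem 13

We work in the canonical model, with $\gamma_0$ small enough that $\delta\in[0.9,1.1]$. All constants are uniform in $\delta$.

**The linear flow.** Let $W=\mathsf P^*\mathsf P$. Let $\beta$ solve $\dot\beta=\frac\pi2\mathsf P^*(\mathsf y-\mathsf P\beta)$, with $\beta_0=0$. By Proposition 6 and the exponential series, $\beta_t$ is the strong limit of gradient flow at time $\pi t/2$. So its errors are $\mathcal E_{\rm GF}(\pi t/2)$ and $\mathcal R_{\rm GF}(\pi t/2)$.

Let $\rho_\infty$ be the projection of $\mathsf y$ onto $\ker\mathsf P^*$. Letting $t\to\infty$ shows that $\delta\|\rho_\infty\|^2=\mathcal E_\star$. Set $\tilde\rho_t=\rho_t-\rho_\infty$ and $\ell_t=\mathsf y-\mathsf P\beta_t-\rho_\infty$. Both are orthogonal to $\ker\mathsf P^*$. Since $p_\delta(\lambda)\le C\lambda^{-1/2}$, we have for $t\ge1$

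$$\|\ell_t\|^2\le Ct^{-1/2},\qquad\|\mathsf P^*\ell_t\|_2^2\le Ct^{-3/2}.\tag{14}$$

**Comparison of the two flows.** Duhamel's formula gives

$$a_t-\beta_t=\int_0^te^{-\pi(t-s)W/2}\Big(\dot a_s-\frac\pi2\Pi g_s-\frac\pi2(1-\Pi)g_s\Big)ds .$$

We have $\|(1-\Pi)v\|_2\le\|v+GJv\|_2$ and $\|\mathsf Pe^{-sW}\|_{\rm op}\le s^{-1/2}$. By (11) and transposition,

$$\|e^{-sW}(1-\Pi)\|_{\rm op}^2\le2(s^{-1/2}+\gamma).$$

We use Lemma 7 for $s\le1$ and Lemma 14 for $s\ge1$. For $t\ge1$, this yields

$$\|a_t-\beta_t\|_2\le C+C\int_1^t\big(s^{-1/8}+\gamma^{1/4}+(t-s)^{-1/4}\big)\,\theta_{s/2}\,ds .\tag{15}$$

**Decay of the threshold.** Fix $T<\infty$, and let $m=\sup_{0<t\le T}t^{3/4}\theta_t$. This is finite by Lemma 7. For $1\le t\le T$, inequality (15) gives

$$\|a_t-\beta_t\|_2\le C+Cm\big(t^{1/8}+(\gamma t)^{1/4}\big).$$

Next, $\|\tilde\rho_t\|^2=\langle\tilde\rho_t,\ell_t\rangle+\mathbb E[g_t(\beta_t-a_t)]$. With (6), this implies

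$$2t\,\theta_{2t}^2\le\|\tilde\rho_t\|^2\le\|\ell_t\|^2+2\theta_t\|a_t-\beta_t\|_2 .\tag{16}$$

Combining these bounds with (14), we get

$$(2t)^{3/2}\theta_{2t}^2\le C+Cm+Cm^2\big(t^{-1/8}+\gamma^{1/4}\big).$$

Choose $t_0\ge1$ and $\gamma_0$ so that the coefficient of $m^2$ is at most $1/2$ when $t\ge t_0$ and $\gamma\le\gamma_0$. On $(0,2t_0]$, the quantity $t^{3/4}\theta_t$ is bounded by Lemma 7. Hence $m^2\le C+Cm+m^2/2$, and $m$ is bounded independently of $T$. By (16), we also have $\|\tilde\rho_t\|^2\le Ct^{-1/2}$ for $t\ge1$.

On the orthogonal complement of $\ker\mathsf P^*$, the operator $\mathsf P^*$ is bounded below by $\gamma$, because $J$ and $G$ are isometries. So $\theta_t\ge\|g_t\|_2\ge\gamma\|\tilde\rho_t\|$, and (6) gives $\|\tilde\rho_{2t}\|^2\le e^{-2\gamma^2t}\|\tilde\rho_t\|^2$. The first inequality of (16) then improves the bound on the threshold to

$$\theta_t\le Ct^{-3/4}e^{-\gamma^2t/4}.$$

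**The two errors.** Let $\tau=\min(t,\gamma^{-2})$. Inserting the last bound in (15) gives

$$\|a_t-\beta_t\|_2\le C\tau^{1/8}\qquad(t\ge1).$$

For the training error, (14) yields

$$\|\tilde\rho_t-\ell_t\|^2=\mathbb E\big[(g_t-\mathsf P^*\ell_t)(\beta_t-a_t)\big]\le Ct^{-3/4}\,t^{1/8}.$$

Therefore

$$|\mathcal E(t)-\mathcal E_{\rm GF}(\pi t/2)|=\delta\,\big|\|\tilde\rho_t\|^2-\|\ell_t\|^2\big|\le Ct^{-1/4}\,t^{-5/16}=Ct^{-9/16}.$$

For the test error, the triangle inequality gives

$$\big|\mathcal R(t)^{1/2}-\mathcal R_{\rm GF}(\pi t/2)^{1/2}\big|\le\sqrt\delta\,\|a_t-\beta_t\|_2\le C\tau^{1/8}.$$

Restricting the integral that defines $\mathcal R_{\rm GF}$ to $\lambda\in[2/\tau,3/\tau]$ shows that $\mathcal R_{\rm GF}(\pi t/2)\ge\sigma^2\sqrt\tau/C$. The relative error is therefore at most $C\tau^{-1/8}\le C(t^{-1/8}+\gamma^{1/4})$. ∎
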